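\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\Opt}{\mathtt{Opt}}
\newcommand{\CR}{\mathtt{CR}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{Online Information Aggregation with One Report per Event: The Randomized Competitive Ratio of Every Network up to Polylogarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sources that observe the same event can save messages by letting one of them report it, but learning that somebody has done so costs messages too. Chau, Khonji and Aftab modelled this tension as a distributed version of the dynamic TCP ACK problem, in which $N$ systems overhear each other along a communication graph. We study the case in which one report per event suffices, and every transmission is instantaneous, collision-free and of unit cost whatever its content. Each event belongs to one of a fixed family of groups and is observed by an arbitrary nonempty part of that group. An observer learns the group, but not who else observed the event. For every graph and every family of groups, we determine the best competitive ratio of a randomized distributed algorithm against an oblivious adversary, up to factors polylogarithmic in $N$. It is $\kappa+z$, where $z$ is the largest group size and $\kappa$ is a combinatorial parameter that measures the cost of relaying within groups. If inputs have at most $P$ distinct observer sets, where $P\ge 8N^5$, then $z$ is replaced by $\min\{z,\log P\}$. In the original single-group model on a connected graph, the domination number takes the place of $\kappa$, and the bounds differ by a factor $O(\log N)$. The lower bounds hold for linear latency penalties, even if the systems share randomness and signal by staying silent.
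\end{abstract}

\begin{IEEEkeywords}
Distributed online algorithms, randomized competitive analysis, anycast, overhearing, set cover with delay
\end{IEEEkeywords}

\section{Introduction}

A source that postpones a report can later send several observations for the price of one message, and it pays for this in latency. The dynamic TCP ACK problem \cite{DGS} asks how long a single source should wait. Chau, Khonji and Aftab \cite{CKA} posed the question for many sources whose observations overlap. A source then has a second reason to wait, since another source may report the event first. It benefits only if the news reaches it, and passing on the news costs as much as reporting.

In the applications proposed in \cite{CKA}, the overlaps have a structure that is known in advance:
\begin{itemize}
\item {\em Anycast ACKs}: A packet carries a group address. It arrives at an unpredictable subset of the group, and one receiver may belong to many groups.
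\item {\em In-situ Sensing}: An incident in a region can be noticed only by the sensors covering that region.
\item {\em Distributed Caching}: The name of an object determines which servers may store it.
\end{itemize}
A network is therefore described by two objects. A family of groups says who may observe an event together, and a graph says who overhears whom. The model of \cite{CKA} is the case of one group containing everybody.

This paper asks how much is lost, on a given network, by deciding online and without central knowledge. For one report per event and unit-cost, instantaneous transmissions, we answer the question for randomized algorithms on every network, up to polylogarithmic factors. There are three obstacles:
\begin{itemize}
\item {\em Answering:} A system whose report makes many other reports unnecessary has to tell their would-be senders.
\item {\em Calling:} That system may suffer almost no latency itself, so the systems that do suffer have to find it. They may share the cost of searching.
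\item {\em Choosing:} In a large group, a few systems may jointly have seen everything, although none of them can tell that it is one of the few.
\end{itemize}
The first two are measured by a combinatorial parameter $\kappa$, and the third by the largest group size $z$. Each obstacle gives a lower bound on every network. A matching algorithm shows that there is no further obstacle: the optimal ratio is $\kappa+z$ up to powers of $\log N$ (Theorem~\ref{thm:main}).

The algorithm sends a random sample of urgent events to regional leaders. A leader looks for useful observers on behalf of many callers at once, and it spreads their reports in merged form. For the lower bounds, we show that a competitive algorithm must in effect keep a system silent until it is in a hurry or has heard from a neighbor. We then read the relay structures that define $\kappa$ off the executions of the algorithm.

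{\bf Outline:} Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:model} gives the model and the main theorem. Secs.~\ref{sec:none}--\ref{sec:partial} build the algorithm in three stages. Sec.~\ref{sec:lb} states the lower bounds, whose proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Distributed Online Algorithms}

Distributed online algorithms that pay for their control messages have been compared with a centralized optimum in job scheduling \cite{AKP} and data management \cite{BFR}. There the optimum also pays for distance. Here it never uses the graph, so the achievable ratio varies widely from one network to another. Our aim resembles that of universal optimality \cite{HWZ}, where a graph parameter captures the running time of distributed algorithms on each topology. We use the sparse covers of Awerbuch and Peleg \cite{AP}. Paying a large cost with inversely proportional probability is a standard device in rent-or-buy problems \cite{GKPR}, and sampling is used to watch a distributed sum in \cite{CMY}.

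\subsection{Dynamic TCP Acknowledgement and Covering with Delay}

With one source, the optimal ratio is $2$ for deterministic algorithms \cite{DGS}, and randomization achieves $e/(e-1)$ \cite{KKR}. More general delay costs are treated in \cite{BPU}.

If one controller sees all observations, our problem becomes set cover with delay \cite{CPSV,ACKT}, with systems as sets. Azar, Chiplunkar, Kutten and Touitou \cite{ACKT} obtain ratio $O(\log N\log P)$ for $N$ sets and $P$ elements. Their controller knows every delay and every observer set for free. Our stakes in Sec.~\ref{sec:leaders} follow the weight doubling of Alon et al. \cite{AAABN}, and their dependence on the age of an event is adapted from \cite{ACKT}. Doron-Arad and Naor \cite{DN} show that randomized online set cover has ratio $\Omega(\sqrt N)$ when $P$ is unrestricted. Our Theorem~\ref{thm:choose} exploits the lack of shared information instead, using complementary sets as in Lund and Yannakakis \cite{LY}.

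\subsection{Information Aggregation and Multicast Acknowledgement}

In multicast acknowledgement \cite{KNR,BKV}, all acknowledgements must travel up a tree, so there is no choice of reporter. Random timers that are cancelled by overheard messages are a classical way to suppress duplicate feedback \cite{SRM,NB}. Our alarms are timers of this kind, driven by latency.

The closest work is \cite{CKA}. For one report per event and unit costs, it gives deterministic ratio $N+1$ without intercommunication. On a graph it states the bound $O(\sqrt N+\mathtt x)$, where $\mathtt x$ is a network parameter that is at least the domination number. Its lower bounds concern deterministic algorithms on the empty and complete graphs. It also mentions a companion study of randomized algorithms under a different formulation, which was not available to us.

The proofs of Theorems~3 and~5 in \cite{CKA} rely on an overheard report settling everything that the listener is waiting for. This is so when every system observes every event. Some such assumption is needed: with one group and unrestricted observer sets, Theorem~\ref{thm:choose} gives ratio $\Omega(N)$ even on the complete graph. We make no such assumption.

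\section{Problem Formulation}\label{sec:model}

\subsection{Main Components}

\begin{itemize}
\item {\bf Systems}: A set $\cN$ of $N\ge2$ systems forms the vertex set of an undirected graph $G$. For $S\subseteq\cN$, let $\Gamma[S]$ consist of $S$ and its neighbors. We say that $S$ {\em dominates} $U$ if $U\subseteq\Gamma[S]$, and write $\dom(G)$ for the domination number. Throughout, $k\triangleq\lfloor\log_2N\rfloor+1$.

\item {\bf Groups}: A family $\cZ$ of subsets covers $\cN$. Let $z$ be the largest size of a group, and $R(h)$ the union of the groups containing $h$. All systems know $G$ and $\cZ$.

\item {\bf Events}: An input $\sigma$ is a finite sequence of events at distinct times. Event $j$ has a time $t^j$, which identifies it, a group $Z^j\in\cZ$, and a nonempty {\em observer set} $A^j\subseteq Z^j$. Each $i\in A^j$ has a penalty function $\cL_i^j(t)$ that is continuous, non-decreasing, unbounded and zero at $t^j$. At time $t^j$, observer $i$ learns $t^j$, $Z^j$ and $\cL_i^j$, and nothing else. A penalty is {\em linear} with weight $w>0$ if it equals $w(t-t^j)$.

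\item {\bf Reports}: A transmission by $i$ reports to the base station all events that $i$ has observed so far. It may carry any further content, and all neighbors of $i$ overhear it at once. The base station sends nothing.
\end{itemize}

\subsection{Problem Definition}

Let $\gamma^j$ be the first time at or after $t^j$ at which a member of $A^j$ transmits. The objective is
\begin{equation}
\mathtt{Cost}=\#\{\text{transmissions}\}+\sum_j\sum_{i\in A^j}\cL_i^j(\gamma^j).
\end{equation}
For $\cZ=\{\cN\}$, this is the problem $1$-DIA of \cite{CKA} with unit communication cost. The trade-off parameter of \cite{CKA} is absorbed into the penalties. If transmission costs vary within a factor $\alpha$, our upper bounds grow by at most that factor.

\subsection{Distributed Online Algorithms}

As in \cite{CKA}, several transmissions can follow each other within one instant. Formally, a {\em moment} is a pair consisting of a time and a step number in $\{0,1,\dots\}$, ordered lexicographically. Events are observed at step $0$. The {\em history} of a system lists what it has observed, overheard and sent, with the moments. A deterministic algorithm maps each history to a later moment and a content for the system's next transmission, or to silence. This plan is carried out unless the history grows before that moment.

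A randomized algorithm is a distribution over deterministic ones, and the input is fixed in advance. Computation is free. The lower bounds allow shared randomness and let simultaneous transmissions all be received. Our algorithms need only private coins. They follow a fixed timetable of steps within an instant, so their transmissions never collide.

\subsection{Intercommunication}

To {\em flood} a message over a connected set $S$, its members transmit it once each, along a spanning tree rooted at the sender. This costs $|S|$ and informs $\Gamma[S]$. Using the tree in reverse gathers at the root whatever the members have heard, at no greater cost.

A {\em list} is a set $L\subseteq\cN$ together with a group $Z_i\ni i$ for each $i\in L$. The {\em load} of $h$ is the number of $i\in L$ with $h\in Z_i$. A set $S$ is {\em rooted in} $L$ if every component of the subgraph induced by $L\cup S$ meets $L$. For an integer $b\ge1$, consider two conditions.
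\begin{enumerate}
\item {\bf Answering condition $(\mathrm A_b)$:} Every system $h$ lies in a connected set $T_h$ with
\[|T_h|\le b\qquad\text{and}\qquad|R(h)\setminus\Gamma[T_h]|\le b.\]
\item {\bf Calling condition $(\mathrm C_b)$:} For every list $L$ there is a set $S$ rooted in $L$, with $|S|\le|L|$, such that $L\cup S$ dominates all systems of load greater than $b$.
\end{enumerate}
The second condition says that any set of callers, by paying for one relay each, can reach every system that might serve more than $b$ of them. Both conditions weaken as $b$ grows, and both hold for $b=N$. Let $a$ be the least $b$ satisfying $(\mathrm A_b)$. Let $\kappa=\kappa(G,\cZ)$ be the least $b$ satisfying both.

\begin{example}
Neither condition implies the other. In the examples, systems outside the stated groups form singleton groups.
\begin{itemize}
\item Join $h$ to $v_1,\dots,v_m$ by disjoint paths with two edges, and take the groups $\{h,v_s\}$. Then $z=2$ and $(\mathrm C_1)$ holds, but $a\ge m/2$.
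\item Attach to a center $m^2$ leaves and $m$ paths with $m$ vertices each. Each leaf forms a group with the $m$ far ends. Then $a\le z=m+1$. A list of $b+1$ leaves gives every far end load $b+1$, and reaching all of them takes more than $m(m-1)$ relays. Hence $\kappa\ge m(m-1)$.
\end{itemize}
\end{example}

\begin{example}\label{ex:plane}
Sharing a search can save a polynomial factor. Let $m$ be prime. Attach $m$ paths with $m^2$ vertices each to a center, and attach each point $(x,y)\in\mathbb F_m^2$ to the far end of path $x$. Every non-vertical line forms a group with $m^2$ leaves of its own, which are attached to the center. A leaf needs $m^3$ relays to reach its group, and a point shares groups with $m^3$ leaves. Nevertheless $\kappa=O(m^{5/2})$.

Indeed, routes to the center show that $a\le m^2+2$. Put $u_0=2\lceil\sqrt m\rceil$ and $b=2u_0m^2$. A list names each group at most $2m^2$ times, so only points can have load above $b$. Two points share at most one group. If $u\le u_0$ points have load above $b$, then $|L|\ge ub-u^2m^2\ge ub/2$. This pays for a route to each of them, and for $u=u_0$ it pays for all $m$ paths.
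\end{example}

\subsection{Competitive Analysis and Competitive Ratio}

Let $\Opt(\sigma)$ be the least cost achievable with central knowledge of the whole input. An algorithm is {\em $c$-competitive} on a class of inputs if its expected cost is at most $c\cdot\Opt(\sigma)$ on each of them. Let $\CR_P(G,\cZ)$ be the infimum of such $c$ over randomized algorithms, for the inputs with at most $P$ distinct observer sets. The number of events is not restricted, and $P=\infty$ is allowed. Put
\[\omega\triangleq\min\{z,\lfloor\log_2P\rfloor\}.\]

\begin{theorem}\label{thm:main}
For every graph $G$, every family of groups $\cZ$ and every $P$ with $8N^5\le P\le\infty$,
\begin{equation}
\Omega\Big(\frac{\kappa}{\log^4N}+\omega\Big)\le\CR_P(G,\cZ)\le O\big(\kappa\log^6N+\omega\log^5N\big),
\end{equation}
with absolute constants. In particular, the ratio for unrestricted inputs is $\kappa+z$ up to powers of $\log N$. The algorithm does not depend on $P$, and the lower bound uses only linear penalties.
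\end{theorem}

\begin{IEEEproof}
An input has at most $\min\{P,N^z\}$ observer sets, and the logarithm of this number is $O(k\omega)$. The upper bound therefore follows from Theorem~\ref{thm:pool}. The lower bound follows from Theorems~\ref{thm:call} and~\ref{thm:choose}.
\end{IEEEproof}

Table~\ref{tab:res} lists the special cases proved along the way.

\begin{table}[h]\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\hline\hline
Setting & Lower bound & Upper bound\\\hline
No edges, any groups & $\Omega(\max_h|R(h)|)$ & $2\max_h|R(h)|$\\
One group, $G$ disconnected & $\Omega(N)$ & $2N$\\
One group, $G$ connected & $\Omega(\dom(G)+\omega)$ & $O((\dom(G)+\omega)\log N)$\\
Any graph, any groups & $\Omega(\kappa/\log^4N+\omega)$ & $O(\kappa\log^6N+\omega\log^5N)$\\
The same, with $Z^j$ hidden from observers & $\Omega(a+\omega)$ & $O((a^2+\omega)\log^3N)$\\
\hline\hline
\end{tabular}
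\caption{Randomized ratios for one report per event and $8N^5\le P\le\infty$.}\label{tab:res}
\end{table}

\section{No Intercommunication}\label{sec:none}

We begin with a rule that ignores the graph. For $i\in A^j$, the pair $(i,j)$ is {\em open} from time $t^j$ until system $i$ closes it.

\begin{algorithm}[h]
\caption{$\cA_{\rm alm}$ at system $i$}\label{alg:alarm}
\begin{algorithmic}[1]
\State On observing $j$, draw an independent exponential threshold $\xi_i^j$ of mean $1$.
\If{$\cL_i^j(t)$ reaches $\xi_i^j$ while $(i,j)$ is open}
\State Raise an {\em alarm} for $(i,j)$: transmit, and close all open pairs of $i$.
\EndIf
\end{algorithmic}
\end{algorithm}

Almost surely, no alarm coincides in time with another alarm or with an event. There are at most as many alarms as pairs.

Fix an input and an optimal solution. For each event $j$, fix a transmission of that solution which reports $j$ first, say by system $h$ at time $\tau$. An alarm for $(i,j)$ is {\em early} if it occurs by time $\tau$. Otherwise it is {\em assigned} to $(h,\tau)$.

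\begin{lemma}\label{lem:alarm}
Consider any algorithm that includes Algorithm~\ref{alg:alarm}, closes a pair only after its event has been reported, and uses the thresholds for nothing else.
\begin{enumerate}
\item[(a)] Its expected latency is at most the expected number of alarms.
\item[(b)] The expected number of early alarms is at most the latency of the optimal solution.
\item[(c)] An alarm assigned to $(h,\tau)$ is raised by a member of $R(h)$, and is that system's first alarm after $\tau$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For (a), fix all randomness except $\xi_i^j$. Let $d\le\infty$ be the value of $\cL_i^j$ at the time when $(i,j)$ would close if its threshold were infinite. The actual value at closing is $\min\{\xi_i^j,d\}$, and this bounds the latency of the pair. Its mean is $1-e^{-d}$, which is also the probability of an alarm for $(i,j)$.

For (b), an early alarm requires $\xi_i^j\le\cL_i^j(\tau)$. This has probability at most $\cL_i^j(\tau)$.

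For (c), both $i$ and $h$ belong to $Z^j$. Since $t^j\le\tau$, any previous alarm of $i$ after $\tau$ would have closed $(i,j)$.
\end{IEEEproof}

\begin{theorem}\label{thm:none}
On every network, $\cA_{\rm alm}$ is $2\max_h|R(h)|$-competitive.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:alarm}(a), the expected cost is at most twice the expected number of alarms. Apply (b) to the early alarms. By (c), at most $|R(h)|$ alarms are assigned to each $(h,\tau)$.
\end{IEEEproof}

{\bf Remark:} If $G$ has no edges, then $a\ge\max_h|R(h)|-1$. If there is one group and $G$ is disconnected, a system in a smallest component shows that $a\ge N/2$. In both cases Theorem~\ref{thm:answer} shows that $\cA_{\rm alm}$ is optimal up to a constant.

\section{Intercommunication through Leaders}\label{sec:leaders}

Fix $b\le N$ and sets $T_h$ as in $(\mathrm A_b)$. Write $B_h\triangleq\Gamma[T_h]$, and note that all of $B_h$ lies within distance $b$ of $h$. Fix also a family of connected {\em clusters}, each with one member as its {\em leader}. Every system $h$ is {\em attached} to one cluster, which must contain $B_h$. Let $\Delta$ be the largest number of clusters containing one system.

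Algorithm $\cA_{\rm ldr}$ extends $\cA_{\rm alm}$. Each alarm independently becomes a {\em call} with probability $1/b$. A record of the call is sent to the leader of every cluster containing the caller. It gives $i$, $j$, $Z^j$ and the time of the previous alarm of $i$. The call {\em concerns} $h$ if $h\in A^j$ and $i\in B_h$. System $h$ can check this from the record, and all calls that concern $h$ reach its leader.

A leader keeps a {\em log} of its calls and a {\em ledger} of events known to be reported. On each call, a {\em selection rule} picks a set $U$ of attached systems from the information in the log. If $U\ne\emptyset$, the leader at once holds the session in Algorithm~\ref{alg:session}. A coin of {\em hazard} $x$ succeeds with probability $1-e^{-x}\le x$. We write $y_h(t)$ for the sum of the stakes that $h$ has placed since time $t$.

\begin{algorithm}[h]
\caption{A session of $\cA_{\rm ldr}$ with the set $U$}\label{alg:session}
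\begin{algorithmic}[1]
\State Let $S$ be a smallest connected set that contains the leader and dominates $U$.
\State Flood $U$ and the log over $S$.
\For{each $h\in U$ concerned by some call made since its previous session}
\State Among those calls, $h$ chooses one whose event $j$ is oldest.
\State $h$ places the {\em stake} $x=1/N+y_h(t^j)$.
\State $h$ tosses a {\em report coin} of hazard $x$ and an independent {\em answer coin} of hazard $x/b$.
\State If either coin succeeds, $h$ transmits the names of all events it has observed.
\EndFor
\State Gather these names over $S$, add them to the ledger, and flood the ledger over $S$.
\State Each $h$ whose answer coin succeeded floods the ledger over $T_h$.
\State Each system $i$ that receives a ledger containing $j$ closes $(i,j)$.
\end{algorithmic}
\end{algorithm}

Two quantities describe a selection rule.
\begin{itemize}
\item It has {\em price} $\pi$ if the expected cost of sending records, together with $3|S|$ for every session, is at most $\pi$ times the expected number of calls.
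\item It has {\em lag} $\Lambda$ if the following holds for every $h$ and $\tau$. Take any $\Lambda$ calls that concern $h$, each being its caller's first alarm after $\tau$. Then $h$ is selected on some call from the first of them to the last, inclusive.
\end{itemize}

\begin{theorem}\label{thm:frame}
With a rule of price $\pi$ and lag $\Lambda$, the competitive ratio of $\cA_{\rm ldr}$ on inputs with at most $P$ observer sets is
\begin{equation}\label{eq:frame}
O\Big(\Lambda k\,\big(b+\pi+\Delta\log(NP)+\Delta bk\big)\Big).
\end{equation}
If $S$ dominates $\cN$ in every session, the term $\Delta bk$ can be omitted.
\end{theorem}

\begin{IEEEproof}
Let $\mathsf C$ be the expected number of calls, so that the expected number of alarms is $b\mathsf C$. Let $\mathsf X$ be the expected sum of all stakes. It is finite, because the number of sessions on a fixed input is bounded.

{\bf Step 1: The number of calls.} Fix a transmission $(h,\tau)$ of the optimal solution. By Lemma~\ref{lem:alarm}(c) and $(\mathrm A_b)$, at most $b$ alarms assigned to it come from outside $B_h$. Consider those from $B_h$. Whether an alarm is among them is settled before it is sampled. Hence their expected number is $b$ times the expected number of calls among them.

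These calls concern $h$. Divide them chronologically into batches of $\Lambda$. For each complete batch, take the first session of $h$ from the first call of the batch onwards. By the definition of lag, it occurs no later than the last call of the batch, so different batches give different sessions. The first call of the batch is among the candidates in that session, and its event appeared by time $\tau$. The stake is therefore at least $1/N+y_h(\tau)$, and placing it at least doubles this quantity.

Thus the stake for batch $r$ is at least $2^{r-1}/N$. For $r\ge2k+1$ this is at least $b$, and the answer coin fails with conditional probability at most $1/e$. A success closes every pair $(i,j)$ with $i\in B_h$, $h\in A^j$ and $t^j\le\tau$, after which no more of these alarms occur. The expected number of complete batches is thus at most $2k+2$, and the expected number of these calls is at most $\Lambda(2k+3)$. Summing over $(h,\tau)$ and adding the early alarms gives
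\begin{equation}\label{eq:calls}
b\,\mathsf C\le\big(b+b\Lambda(2k+3)\big)\Opt(\sigma).
\end{equation}

{\bf Step 2: The stakes charged to one call.} Charge each stake to the call chosen for it. Fix a call for $(i,j)$ and a cluster $v$ containing $i$. Let $H(v,i)$ be the set of systems $h$ attached to $v$ with $i\in B_h$. Among the systems attached to $v$, the call concerns exactly those in $H(v,i)\cap A^j$.

Such a system can charge the call only in its first session from the call onwards, and it places no stake in between. So these systems together charge at most $1/N$ each, plus the sum of the stakes they placed between $t^j$ and the call.

Split that sum at the first session since $t^j$ in which one of their report coins succeeded. The {\em first part} consists of the stakes in earlier sessions, and the {\em second part} consists of the rest. If there was no success before the call, the second part is empty. All report coins in the first part failed. From the splitting session onwards, $j$ is in the ledger of $v$. Since $(i,j)$ is still open at the call, all answer coins of $H(v,i)$ from that session up to the call failed. If every $S$ dominates $\cN$, the second part is empty, because the ledger would have reached $i$ at once.

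{\bf Step 3: Long runs of failures are rare.} For each $i$, each cluster $v\ni i$ and each observer set $A$ of the input, arrange the report coins of $H(v,i)\cap A$ in the order they are tossed. Do the same for the answer coins of $H(v,i)$, for each $i$ and $v\ni i$. Cut each sequence after every success and at every call of $i$. We call the nonempty pieces {\em runs}. The {\em length} of a run is the total hazard of its failed coins.

In Step 2, system $i$ raised no alarm between $t^j$ and its call. So the first part is at most the length of one report run, and the second is at most $b$ times the length of one answer run. These runs lie between this call and the previous call of $i$. Hence no run is used for two calls.

Condition on the past just before the first coin of a run. Consider the quantity that equals $\exp(\text{current length})$ until a coin of the run succeeds, and zero afterwards. It is a nonnegative martingale of mean $1$. The length therefore exceeds $s$ with probability at most $e^{-s}$, and its expected excess over $\lambda$ is at most $e^{-\lambda}$.

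A sequence is empty if there are no calls. Its number of runs is thus at most its number of successes plus twice the total number of calls. Every system is attached to only one cluster. So there are in expectation at most $NP(\mathsf X+2\Delta\mathsf C)$ report runs and at most $N(\mathsf X/b+2\Delta\mathsf C)$ answer runs.

Use $\lambda_1=\ln(4NP)$ for report runs and $\lambda_2=\ln(4N)$ for answer runs. Bound the length of each run used by the appropriate $\lambda$ plus its excess, and then sum the excesses over all runs. This gives
\[
\mathsf X\le\mathsf C+\Delta\mathsf C(\lambda_1+b\lambda_2)+\frac{\mathsf X+2\Delta\mathsf C}{4}+\frac{\mathsf X+2b\Delta\mathsf C}{4}.
\]
Hence $\mathsf X=O(\Delta\log(NP)+\Delta bk)\,\mathsf C$. If the second parts are empty, the terms from answer runs disappear.

{\bf Step 4: The total cost.} By Lemma~\ref{lem:alarm}(a), alarms and latency cost at most $2b\mathsf C$ in expectation. Records and passes over $S$ cost at most $\pi\mathsf C$. Transmissions of event names cost at most $\mathsf X+\mathsf X/b$, and floods over the sets $T_h$ cost at most $b\cdot\mathsf X/b$. The total is at most $(2b+\pi)\mathsf C+3\mathsf X$. Together with (\ref{eq:calls}), this proves (\ref{eq:frame}).
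\end{IEEEproof}

{\bf Remark:} Using two coins is what makes $b$ and $\log P$ add. Cheap reports must hit up to $P$ observer sets. The expensive floods carry the whole ledger, so they only need to hit $N$ listeners.

\begin{theorem}\label{thm:one}
If $\cZ=\{\cN\}$, $G$ is connected and $P\ge2N$, then
\[
\Omega(\dom(G)+\omega)\le\CR_P(G,\cZ)\le O\big((\dom(G)+\omega)\log N\big).
\]
\end{theorem}

\begin{IEEEproof}
A minimum dominating set extends to a connected one $D$ with $|D|<3\dom(G)$, by repeatedly joining two components through at most two vertices. Take $T_h=D\cup\{h\}$ and $b=\min\{N,|D|+1\}$. Use one cluster with its leader in $D$, send records over $T_i$, and select $U=\cN$ on every call. Then $\Delta=\Lambda=1$ and $\pi\le4b$. Apply the second form of Theorem~\ref{thm:frame} with $\min\{P,2^N\}$ observer sets.

Conversely, a set $T_h$ from $(\mathrm A_a)$ together with the systems it misses dominates $\cN$. So $a\ge\dom(G)/2$, and Theorems~\ref{thm:answer} and~\ref{thm:choose} give the lower bound.
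\end{IEEEproof}

\section{Partial Intercommunication with Arbitrary Groups}\label{sec:partial}

In general we take the clusters from the following result, applied to each component of $G$.

\begin{lemma}[Awerbuch and Peleg \cite{AP}]\label{lem:cover}
For a connected graph on at most $N$ vertices and integers $b,k\ge1$, there is a family of connected vertex sets with these properties. Every ball of radius $b$ lies in one of the sets. Each set has a member within distance $(2k-1)b$ of all its other members. Every vertex lies in at most $2kN^{1/k}$ sets.
\end{lemma}

With our $k$, this gives $\Delta\le4k$. Each leader is at distance less than $2kb$ from the members of its cluster, so sending a record to all its leaders costs $O(k^2b)$. Attach $h$ to a cluster containing its ball of radius $b$.

Searching the whole group on every call can be too expensive, as in Example~\ref{ex:plane}. The {\em pooled rule} waits until several callers point to the same system. A leader numbers its calls $1,2,\dots$. A {\em block of level $r$}, for $0\le r\le k$, is a set of indices $I=(u2^r,(u+1)2^r]$ with $u\ge0$ an integer. It {\em starts} at the time of call $u2^r$, or at $-\infty$ if $u=0$. An alarm of a cluster member is {\em fresh} for $I$ if it is that system's first alarm after the start of $I$. The leader can tell from the records which calls are fresh.

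\begin{algorithm}[h]
\caption{The pooled selection rule, on receiving a call}\label{alg:pool}
\begin{algorithmic}[1]
\For{each block $I$ that ends with this call}
\If{$I$ has level $k$}
\State Select all attached systems.
\Else
\State Select each attached system that lies in the groups of at least $2k$ fresh calls of $I$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pool}
With $b=\kappa$ and the pooled rule, $\cA_{\rm ldr}$ has competitive ratio $O(\kappa k^6+k^4\log P)$ on inputs with at most $P$ observer sets.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:frame}, it suffices to show lag $\Lambda=4k^2+1$ and price $O(k^3b)$.

First, take $\Lambda$ calls as in the definition of lag. Let $n_1<\dots<n_\Lambda$ be their indices at the leader of $h$, and partition $(n_1,n_\Lambda]$ into maximal blocks. If one has level $k$, it selects $h$. Otherwise there are at most two of each level, so one block contains at least $2k$ of our calls. It starts after $\tau$, so these calls are fresh for it. Their groups contain $h$, and the block selects $h$.

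Second, we bound the price. For a block $I$, let $s_I$ be the least size of a connected set that contains the leader and dominates the systems selected by $I$. Put $s_I=0$ if $I$ is never completed. In a session, $|S|$ is at most the sum of $s_I$ over the blocks just completed. Let $c_I$ be the number of calls that $I$ receives. At level $k$ we have $s_I\le c_I$, since $N<2^k$.

Let $I$ have a lower level. Form a list $L$ from all fresh {\em alarms} raised after the start of $I$, up to and including its last call if it is completed. Each system is listed with the group of its fresh alarm. If $I$ never starts, $L$ is empty. The leader does not know this list, which serves only the analysis. Whether an alarm enters $L$ is settled before it is sampled, so
\begin{equation}\label{eq:list}
\E|L|\le b\,\E c_I.
\end{equation}

Say that $h$ is selected {\em falsely} if $I$ selects it and its load in $L$ is at most $3b$. In that case, at least $2k$ of the first $3b$ fresh alarms whose groups contain $h$ became calls. Condition on the past just before the first fresh alarm is sampled. The probability of a false selection of $h$ is then at most
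\[
\binom{3b}{2k}b^{-2k}\le\frac{3^{2k}}{(2k)!}=2^{-2k}\frac{6^{2k}}{(2k)!}\le\frac{e^6}{N^2}.
\]
If no selection is false, Lemma~\ref{lem:tree} in the Appendix gives $s_I\le1+(2k+3)|L|$. In all cases $s_I\le N$, and $s_I=0$ if $L$ is empty. Consequently,
\[
\E s_I\le(2k+3)\,\E|L|+(1+e^6)\Pr[L\ne\emptyset]=O(kb)\,\E c_I,
\]
by (\ref{eq:list}). A call belongs to $k+1$ blocks at each of at most $4k$ leaders. The price is therefore $O(k^3b)$.
\end{IEEEproof}

The pooled rule is the only part of the algorithm that uses $Z^j$. Without this information, a weaker bound remains.

\begin{theorem}\label{thm:blind}
Suppose every $h$ lies in a connected set $T_h$ of size at most $b\le N$ that dominates all but $f\le b$ members of $R(h)$. Then an algorithm that is never told the group of an event achieves ratio $O(k^2(bf+bk+\log P))$ on inputs with at most $P$ observer sets. In particular, it can achieve $O((a^2+\omega)\log^3N)$ on every network.
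\end{theorem}

\begin{IEEEproof}
On a call by $i$, select every attached $h\in R(i)$ with $i\in B_h$. The lag is $1$. To dominate these systems, take a shortest path from the leader to $i$, the set $T_i$, and a shortest path from $i$ to each selected $h\notin B_i$. There are at most $f$ such $h$, each within distance $b$ of $i$. The price is thus $O(k(kb+bf))$, and Theorem~\ref{thm:frame} applies. For the last claim, take $b=f=a$.
\end{IEEEproof}

{\bf Remark:} Let $G$ be a unit disk graph in the plane, in which systems that can observe a common event are at most $D$ hops apart. The $D$-hop ball around $h$ has a maximal independent set of size $O(D^2)$. Connecting it as in Theorem~\ref{thm:one} gives $b=O(D^2)$ and $f=0$. If every observer set consists of the systems inside some disk, then $P=O(N^3)$. The ratio is then $O(D^2\log^3N)$, whatever the area and density of the deployment.

\section{Lower Bounds of Competitive Ratios}\label{sec:lb}

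The following bounds hold for every $G$ and $\cZ$. They use only linear penalties and apply to all randomized algorithms of Sec.~\ref{sec:model}.

\begin{theorem}\label{thm:answer}
If $P\ge2N$, then $\CR_P(G,\cZ)\ge a/24$.
\end{theorem}

\begin{theorem}\label{thm:call}
If $P\ge8N^5$, then $\CR_P(G,\cZ)\ge\kappa/(50k^4)$.
\end{theorem}

\begin{theorem}\label{thm:choose}
For every $P\ge1$, $\CR_P(G,\cZ)\ge\omega/48$.
\end{theorem}

{\bf Remark:} For $P\ge2N$, Theorems~\ref{thm:blind}, \ref{thm:answer} and~\ref{thm:choose} give a simple criterion. A family of networks admits a ratio polylogarithmic in $N$ if and only if $a$ and $\omega$ are polylogarithmic in $N$. This holds whether or not observers are told the group of an event.

\section{Conclusion}

For one report per event and unit-cost, instantaneous transmissions, the costs of answering, calling and choosing determine the randomized competitive ratio of every network up to polylogarithmic factors. The powers of $\log N$ in Theorem~\ref{thm:main} are unlikely to be optimal. We have not bounded message lengths or the computation needed to find $\kappa$ and the relay sets. A corresponding characterization for two or more reports per event is not attempted here, and a quadratic gap remains when groups are hidden from the observers.

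\appendix[Proofs]

\subsection{Reaching Heavily Loaded Systems from a Leader}

\begin{lemma}\label{lem:tree}
Assume $(\mathrm A_b)$ and $(\mathrm C_b)$. Let $L$ be a list whose members lie within distance $2kb$ of a system $v$. Then some connected set containing $v$, of size at most $1+(2k+3)|L|$, dominates all systems of load greater than $3b$.
\end{lemma}

\begin{IEEEproof}
While some $B_h$ contains at least $b$ unmarked members of $L$, pick such an $h$ and mark all of $L\cap B_h$. At most $|L|/b$ systems are picked. Let $L'$ be the list of marked members.

Let $h$ have load greater than $3b$. The members contributing to its load lie in $R(h)$. At most $b$ of them are outside $B_h$, and fewer than $b$ of those inside are unmarked. So $h$ has load greater than $b$ in $L'$. By $(\mathrm C_b)$, there is a set $S$ rooted in $L'$, with $|S|\le|L|$, such that $L'\cup S$ dominates all such $h$.

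Take $v$, $L'$ and $S$. For each picked $h$, add $T_h$ and a shortest path from $v$ to one member of $L\cap B_h$. Every marked member lies in or next to one of these sets $T_h$, so the union is connected. Its size is at most $1+2|L|+(|L|/b)(b+2kb)$.
\end{IEEEproof}

\subsection{Reduction to Quiet Algorithms}

Number the systems $1,\dots,N$. A {\em trial} is a nonempty list $L$ together with sets $A_i\subseteq Z_i$, for $i\in L$, such that $A_i\cap L=\{i\}$. Its {\em value} is the least size of a set meeting every $A_i$, which lies between $1$ and $N$.

Fix an integer $F\ge N$ and small $\delta,\epsilon>0$ with $N\delta\le1/2$. A trial is played in a half-open time slot of length $1$. For each $i\in L$, an event with group $Z_i$ and observer set $A_i$ appears at offset $i\delta$. In the {\em idle} version all weights are $\epsilon$. The {\em urgent} version differs only in that each $i\in L$ has weight $2F$ on its own event.

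A deterministic algorithm for one slot is {\em quiet} if no system transmits before it has overheard a transmission or observed an event with weight $2F$ in that slot. Consider its execution on the urgent version of a trial. If the execution is finite and reports all events within the slot, its {\em score} is the number of distinct systems that transmit. Otherwise the score is $F$.

\begin{lemma}\label{lem:quiet}
Let $\mu$ be a distribution on trials with mean value $\nu$, let $1\le c\le N$, and let $\delta,\epsilon$ be sufficiently small. Suppose a randomized algorithm is $c$-competitive on all inputs made of $n=8N^3F$ consecutive slots, each holding a version of a trial from the support of $\mu$. Then some quiet algorithm has mean score at most $3c\nu$ under $\mu$.
\end{lemma}

\begin{IEEEproof}
Draw the trials independently from $\mu$. Make each slot urgent independently with probability $\eta=1/(4N^2F)$, so that $n\eta=2N$. An offline solution lets a smallest set meeting all $A_i$ transmit at offset $N\delta$ of each urgent slot, and lets everybody transmit after the last slot. For small $\delta$ and $\epsilon$, its latency is at most $1$. Hence
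\[\E\,\Opt\le n\eta\nu+N+1\le n\eta(\nu+1).\]

Define the cost of a slot as its number of transmissions plus the latency that its own events accrue within it. For the given algorithm, some slot has expected cost at most $c\eta(\nu+1)$. Fix the random bits and the earlier slots so that this bound holds conditionally and the execution so far is finite. This leaves a deterministic algorithm $\cA'$ for one slot, whose content still has the original distribution. Thus the mean cost of $\cA'$ on urgent versions is at most $c(\nu+1)$, and
\[
\Pr_\mu[\cA'\text{ transmits on the idle version}]\le\frac{c\eta(\nu+1)}{1-\eta}\le4N^2\eta=\frac1F.
\]

Make $\cA'$ quiet by suppressing the transmissions that quietness forbids. Suppose $\cA'$ is silent on the idle version of a trial. In the urgent version, a system that has neither overheard anything nor seen weight $2F$ has the same history as in the idle version. It is therefore silent anyway, and nothing is suppressed. An event left unreported costs at least $F$ within the slot, so on this trial the score is at most the cost of $\cA'$. On any other trial the score is at most $F$. The mean score is at most $c(\nu+1)+1\le3c\nu$.
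\end{IEEEproof}

In the next two proofs, we are given a $c$-competitive algorithm. Necessarily $c\ge1$. Since $a\le\kappa\le N$, we may assume $c\le N$.

\subsection{Proof of Theorem~\ref{thm:answer}}

\begin{IEEEproof}
Fix $h$ and put $L=R(h)\setminus\{h\}$. If $L$ is empty, take $T_h=\{h\}$. Otherwise choose, for each $i\in L$, a group $Z_i$ containing $i$ and $h$. The {\em main} trial has $A_i=\{i,h\}$ for all $i\in L$, and its value is $1$. For each nonempty $L'\subseteq L$, the {\em private} trial on $L'$ has the same groups and $A_i=\{i\}$. These trials use at most $2N$ observer sets.

Give the main trial probability $1-1/N$, and divide the rest equally among the private trials. Then $\nu\le2$. Lemma~\ref{lem:quiet} with $F=7N^22^N$ gives a quiet algorithm of mean score at most $6c$. Every trial has probability at least $1/(N2^N)$, so every score is below $F$. Thus all these executions are finite and report all events. Let $T$ be the set of systems that transmit in the main trial. Then $|T|\le12c$.

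Link two members of $T$ if their distance in $G$ is at most $2$, and call the resulting components {\em classes}. All members of $T\cap\Gamma[\{h\}]$ lie in one class $C_h$. Put $C_h=\emptyset$ if there are none. We claim that $C_h$ dominates $L\setminus T$.

Let $i\in L\setminus T$. Let $C$ be the union of the classes meeting $\Gamma[\{i\}]$, and put $M=\Gamma[C]\cup\{i\}$. By the definition of the classes,
\begin{equation}\label{eq:shield}
T\cap\Gamma[M]=C.
\end{equation}
Suppose that $h\notin M$, and run the private trial on $L\cap M$. Members of $M$ make the same observations as in the main trial, and the other systems observe nothing.

The transmissions in this private trial are exactly those that $C$ makes in the main trial. To see this, suppose it holds before some moment. By (\ref{eq:shield}), each member of $M$ has the same history in both trials, so it acts in the same way at that moment. A system outside $M$ has no neighbor in $C$. It has overheard nothing and is silent by quietness. This completes the induction.

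In particular $i$ never transmits, and its private event is not reported. This contradiction shows that $h\in M$, so $h\in\Gamma[C]$. Hence $C_h$ is one of the classes meeting $\Gamma[\{i\}]$, which proves the claim.

Form $T_h$ from $h$, $C_h$ and at most one middle vertex for each link of a spanning tree of $C_h$. This set is connected and has size at most $24c$. It dominates all of $R(h)$ outside $T$. Therefore $a\le24c$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:call}}

\begin{IEEEproof}
Put $b=\lceil49ck^4\rceil\le50ck^4$. Condition $(\mathrm A_b)$ holds by Theorem~\ref{thm:answer}, so it remains to prove $(\mathrm C_b)$.

Fix a list $L$, and let $U_0$ be the set of systems outside $L$ with load greater than $b$. For each $h\in U_0$, choose a set $E_h$ of exactly $b$ members $i\in L$ with $h\in Z_i$. For $U\subseteq U_0$, define
\[
d_U(i)=|\{h\in U:i\in E_h\}|,\qquad\Phi(U)=\sum_{i\in L}\ \sum_{s=1}^{d_U(i)}\frac1s.
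\]
Then $\Phi(U_0)\le k|L|$. We show that for every nonempty $U\subseteq U_0$ there is a set $T$ rooted in $L$ with
\begin{equation}\label{eq:progress}
\Phi(U)-\Phi(U\setminus\Gamma[T])>k|T|.
\end{equation}
Starting from $U_0$, we can then repeatedly replace $U$ by the strictly smaller set $U\setminus\Gamma[T]$ until it is empty. The union of the sets $T$ is rooted in $L$, dominates $U_0$, and has size at most $\Phi(U_0)/k\le|L|$. This is $(\mathrm C_b)$.

{\bf Step 1: A distribution of small value.} The numbers $d_U(i)$ sum to $b|U|$, and the positive ones fall into $k$ dyadic ranges. So there is a power of two $D\le|U|$ for which $L'=\{i:D\le d_U(i)<2D\}$ has size $m$ with
\[2Dm\ge b|U|/k.\]
Let $X$ contain each member of $U$ independently with probability $p=\min\{1,k/D\}$. Consider the trial on $L'$ with the given groups and
\[A_i=\{i\}\cup\{h\in X:i\in E_h\}.\]
Each $A_i$ is a singleton with probability at most $(1-p)^D\le e^{-k}\le1/N$. The set $X$ together with these singletons meets every $A_i$. Hence
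\[
\nu\le\frac{k|U|}{D}+1\le\frac{2k|U|}{D}\le\frac{4k^2m}{b}.
\]
Apply Lemma~\ref{lem:quiet} with $F=N$. Its inputs have at most $8N^5$ events, and so at most $P$ observer sets. We obtain a quiet algorithm with mean score
\begin{equation}\label{eq:score}
\bar s\le\frac{12ck^2m}{b}<\frac{m}{4k^2}.
\end{equation}
Let $T$ be the random set of systems that transmit. Its size is at most the score. It is rooted in $L$, because a transmitter outside $L'$ must have overheard an earlier one.

{\bf Step 2: The search cannot aim at $X$.} Put $V=U\cap\Gamma[T]$. By quietness, $h\in U$ belongs to $V$ exactly when it overhears a transmission. Fix $X\setminus\{h\}$. Whether $h\in X$ affects the observations of no other system, and in both cases $h$ is silent until it overhears something. The two executions thus have the same transmissions up to and including the first one that $h$ overhears. It follows that the events $h\in V$ and $h\in X$ are independent.

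Write $e_h=|E_h\cap L'|$. In every outcome,
\[m\le\text{score}+\sum_{h\in X\cap V}e_h.\]
This is clear if the score is $N$. Otherwise each $i\in L'$ either transmits or has its event reported by some $h\in X\cap V$ with $i\in E_h$. Taking expectations and using independence, we obtain
\[
\E\sum_{h\in V}e_h\ge\frac{m-\bar s}{p}\ge\frac{mD}{2k}.
\]

{\bf Step 3: The potential falls.} Removing $V$ from $U$ deletes $d_V(i)$ terms from the inner sum of $\Phi$ for $i$. For $i\in L'$, each of them exceeds $1/(2D)$. Since $\sum_{i\in L'}d_V(i)=\sum_{h\in V}e_h$, Step 2 and (\ref{eq:score}) give
\[
\E\big[\Phi(U)-\Phi(U\setminus V)\big]\ge\frac{m}{4k}>k\bar s\ge k\,\E|T|.
\]
Some outcome therefore satisfies (\ref{eq:progress}).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:choose}}

\begin{IEEEproof}
We may assume $\omega\ge2$. Take a set $Q$ of $\omega$ systems within one group, and release $2^\omega$ events of that group at fixed times. Choose distinct $u,v\in Q$ uniformly at random. Each member of $Q\setminus\{v\}$ observes each event independently with probability $1/2$. System $v$ observes exactly the events that $u$ misses, and nobody outside $Q$ observes anything. All weights are $1$. There are at most $P$ observer sets. If the events are close enough in time, then $\Opt\le3$, since $u$ and $v$ can report everything after the last event.

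It suffices to bound the expected cost of a deterministic algorithm. Put $r=\lfloor(\omega-1)/8\rfloor$. Call a system {\em prompt} in an execution if it transmits at a moment up to and including which at most $r$ distinct systems have transmitted. An execution has at most $r$ prompt systems.

Consider the execution in which all transmissions of $v$ are suppressed. Given $v$, it depends only on the observations of $Q\setminus\{v\}$, which are independent of the identity of $u$. So $u$ is prompt in it with probability at most $r/(\omega-1)\le1/8$. The same holds with $u$ and $v$ exchanged. Moreover, the probability that $Q\setminus\{u,v\}$ observes every event is
\[(1-2^{2-\omega})^{2^\omega}\le e^{-4}.\]

With probability at least $1/2$, none of these three things happens. In that case, suppose the actual execution reports all events using at most $r$ distinct systems. Then $u$ or $v$ transmits, say $u$ no later than $v$. Suppressing $v$ does not affect the first transmission of $u$ or anything before it. So $u$ is prompt in the execution with $v$ suppressed, a contradiction.

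Thus the cost is at least $r+1\ge\omega/8$ with probability at least $1/2$. Since $\Opt\le3$, the ratio is at least $\omega/48$.
\end{IEEEproof}

\end{document}
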